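# Stationary Gas Networks with Cycles and Compressors: The Feasible Loads and Their Algebraic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat and Schuster characterized the feasible loads of a gas network with compressors by explicit inequalities, provided that the network is a tree with one entry. We extend their theorem to connected networks with any number of entries in which every cycle contains a pipe. As in their model, the compressor ratios are fixed and no flow directions are prescribed. We then determine how explicit the inequalities can be. After contraction of the compressors and merging of equivalent parallel pipes, they can be evaluated by square roots if every block has at most one independent cycle, and by radicals if every block has at most two. For generic data, with a free load at every node, both conditions are necessary. The feasible set always has a description by polynomial inequalities of degree at most $(3\delta+4)2^\delta$, where $\delta$ is a cycle count of the network. For generic friction coefficients and pressure bounds, degree $2^\delta$ is unavoidable. For random loads with a density, we also obtain an explicit integral for the probability of feasibility.

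## 1. Introduction

A load vector is feasible if a gas network can transport it within given pressure bounds. For random loads this property has to be tested many times, so one wants conditions on the loads alone.

In [1, Theorem 5], Gugat and Schuster give such conditions for trees with one entry and with compressors. They are quadratic inequalities that compare the pressure bounds of two nodes. This idea goes back to Gotzes, Heitsch, Henrion and Schultz [2], who treat passive networks. There the cycle flows remain as unknowns, and the conditions are made explicit for at most one cycle. In [3], symbolic computation is applied to passive networks with up to three cycles. The geometry of the feasible set is studied in [4]. For meshed networks with compressors, uniqueness and monotonicity of stationary states are shown in [5, 6], and existence in [7].

We extend the theorem of [1] to networks with any number of cycles, which may contain compressors. That pairwise inequalities still characterize feasibility follows quickly from existence and monotonicity. Our main contribution is to determine, for every such network, the generic algebraic degree of these inequalities and whether they have a closed form. We also determine, up to a factor logarithmic in its value, the least degree of a polynomial description of the feasible set for generic data. The central step shows that the flow equations of a block with $c$ independent cycles have the generic Galois group $S_{2^c}$. To our knowledge these results are new even without compressors.

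Several tools are classical. The monodromy method follows Harris [8], and recovering a singular solution from the tangent space of a discriminant is a standard argument [9]. The upper degree bound uses Hermite's quadratic forms and sign determination [10]. General quantifier elimination already gives a bound of the form $2^{O(c)}$. Solvability by radicals has been related to graph connectivity before, for distance constraints in the plane [11].

Section 2 introduces the model. Section 3 states and proves the main theorem. Section 4 applies it to random loads, Section 5 gives three examples, and Section 6 lists open questions.

## 2. Mathematical Modeling

### 2.1. Model Description

Let $G=(\mathcal V^+,\mathcal E_F\cup\mathcal E_C)$ be a connected directed graph with pipes $\mathcal E_F$ and compressors $\mathcal E_C$. An edge $e$ has the foot $f(e)$ and the head $h(e)$. The incidence matrix $A^+$ has the entry $-1$ at the foot and $+1$ at the head. Paths and cycles ignore the orientation. We assume that every cycle contains a pipe.

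Friction coefficients $\phi_e>0$, controls $u_e\ge1$ and bounds $0<p_v^{\min}\le p_v^{\max}$ are given. A load vector $b$ with $\sum_v b_v=0$ is *feasible* if there are flows $q$ and pressures $p\in[p^{\min},p^{\max}]$ with

$$A^+q=b,\qquad p_{f(e)}^2-p_{h(e)}^2=\phi_e|q_e|q_e\ \ (e\in\mathcal E_F),\qquad p_{h(e)}^2=u_ep_{f(e)}^2\ \ (e\in\mathcal E_C).\tag{1}$$

This is definition (8) of [1]. In particular, the sign of a compressor flow is not restricted.

### 2.2. The Reduced Network

In [1] the compressors are removed from the graph. We contract them instead. Number the components of $(\mathcal V^+,\mathcal E_C)$ by $0,\dots,N$, and assume $N\ge1$. Let $x_i$ be the squared pressure at a chosen node of component $i$. Every node $v$ of this component has $p_v^2=\kappa_vx_i$, where $\kappa_v$ is a product of controls and their inverses. The bounds become

$$\underline x_i:=\max_v\frac{(p_v^{\min})^2}{\kappa_v}\ \le\ x_i\ \le\ \overline x_i:=\min_v\frac{(p_v^{\max})^2}{\kappa_v}.$$

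We assume $\underline x\le\overline x$, since otherwise no load is feasible.

The compressor flows are free, so mass conservation only requires that each component $i$ receives its total load $d_i$. Pipes inside a component can therefore be dropped. Every other pipe satisfies

$$\phi_e|q_e|q_e=\ell_e(x):=\alpha_ex_{f(e)}-\beta_ex_{h(e)},\qquad\alpha_e,\beta_e>0,\tag{2}$$

where $f(e)$ and $h(e)$ now denote components. Parallel pipes with proportional forms $\ell_e$ carry proportional flows, and we merge them into one pipe.

The result is the *reduced network* $H$. It is connected, has $N+1$ nodes and $m$ pipes, and its forms $\ell_e$ are pairwise non-proportional. From now on all data refer to $H$. We write $d=(d_1,\dots,d_N)$ and let $A$ be the incidence matrix of $H$ without row $0$. Put

$$q_e(x):=\operatorname{sgn}(\ell_e(x))\sqrt{|\ell_e(x)|/\phi_e},\qquad B(x):=Aq(x).$$

A vector $x\in\mathbb R^{N+1}$ with $B(x)=d$ is a *state* of $d$. Thus $b$ is feasible if and only if $d$ belongs to

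$$M:=\{B(x):\underline x\le x\le\overline x\}.$$

The *cycle rank* of a connected graph is its number of edges minus its number of nodes plus one. A *block* is a maximal connected subgraph without a cut node. Any two pipes of a block lie on a common cycle, where two parallel pipes count as a cycle.

**Definition 1.** For nodes $i\ne j$, let $H_{ij}$ be the union of all simple paths from $i$ to $j$. It is a chain of blocks of $H$.

- (i) $c_{ij}$ is the cycle rank of $H_{ij}$, and $\gamma_{ij}$ is the largest cycle rank of its blocks.
- (ii) $k_{ij}$ is the number of *direct* pipes, that is, pipes joining $i$ and $j$. We set $\delta_{ij}:=c_{ij}+1-k_{ij}$ and $\delta:=\max_{i\ne j}\delta_{ij}$.
- (iii) A family of numbers is *generic* if it is algebraically independent over the field $\mathbb F_0:=\mathbb Q(\alpha,\beta)$.

For any fixed controls, almost all data are generic. A formula that holds on an open set of data must therefore hold for some generic data.

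### 2.3. Random Loads

For a Gaussian load with mean $\mu$, the spheric-radial decomposition used in [1, 2] computes $\mathbb P(d\in M)$ from the sets

$$\{r\ge0:\mu+r\omega\in M\}\tag{3}$$

for sampled directions $\omega$. On trees, the endpoints of these sets solve quadratic equations. We return to them in Section 4.

## 3. Explicit Characterization of the Feasible Loads

The following lemma is known in substance [5–7]. We include a short proof.

**Lemma 2.** *If two states of the same load differ, then one is strictly larger in every component. For every node $i$, every $s\in\mathbb R$ and every $d$, there is exactly one state of $d$ with $x_i=s$. It depends continuously on $(\phi,s,d)$.*

*Proof.* Let $B(x)=B(x')$ and $S=\{v:x_v>x'_v\}$. On every pipe between $S$ and its complement, the flow out of $S$ is strictly larger for $x$ than for $x'$. The total outflows agree, so $S$ is empty or contains all nodes. Exchanging $x$ and $x'$ proves the first claim.

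Hence $x\mapsto(x_i,B(x))$ is injective, and it is open by invariance of domain. The function $|x_i|+\|B(x)\|^2$ is positively homogeneous of degree one and vanishes only at $0$. So the map is proper, its image is also closed, and it is onto. Continuity follows from invariance of domain for $(\phi,x)\mapsto(\phi,x_i,B(x))$. ∎

Let $T_{ij}(s,d)$ be the component $x_j$ of this state. It is strictly increasing in $s$.

A number is *expressible by radicals* over a field if it lies in an extension obtained by successively adjoining complex roots of elements. Expressibility by square roots is defined likewise. A *polynomial description* of $M$ is a finite Boolean combination of real polynomial inequalities in $d$.

**Theorem 3.** *For every reduced network the following holds.*

**(a)** *A load $d$ belongs to $M$ if and only if*

$$T_{ij}(\underline x_i,d)\le\overline x_j\qquad\text{for all }i\ne j.\tag{4}$$

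*If $\underline x_i<\overline x_i$ for all $i$, none of these inequalities can be omitted.*

**(b)** *The number $T_{ij}(s,d)$ is algebraic of degree at most $2^{c_{ij}}$ over $K:=\mathbb F_0(\phi,d,s)$. Moreover,*

- *it lies in $K$ if $\gamma_{ij}=0$;*
- *it is expressible by square roots over $K$ if $\gamma_{ij}\le1$;*
- *it is expressible by radicals over $K$ if $\gamma_{ij}\le2$.*

*If $(\phi,d,s)$ is generic, the degree equals $2^{c_{ij}}$ and each of the three conditions is also necessary.*

**(c)** *The set $M$ has a polynomial description of degree at most $(3\delta+4)2^\delta$. If $(\phi,\underline x,\overline x)$ is generic, every polynomial description of $M$ contains a polynomial of degree at least $2^\delta$.*

**Remark 4.** On a tree, $q=A^{-1}d$, and $T_{ij}$ is obtained by applying (2) along the path from $i$ to $j$. For one entry, (4) and $\underline x\le\overline x$ then give the characterization of [1, Theorem 5]. The generic statements concern a free load at every node of $H$. Special data, such as vanishing loads, can lower the degrees.

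### 3.1. The Inequalities

*Proof of Theorem 3(a).* If $x$ is a state of $d$ within the bounds, then $T_{ij}(\underline x_i,d)\le T_{ij}(x_i,d)=x_j\le\overline x_j$.

Conversely, assume (4). For each $i$, take the state with $x_i=\underline x_i$. By Lemma 2 one of these states is the largest. It satisfies all lower bounds, and by (4) all upper bounds.

Now let all bounds be strictly ordered, and choose $x$ with

$$x_i=\underline x_i,\qquad x_j=\overline x_j,\qquad\underline x_v<x_v<\overline x_v\quad(v\ne i,j).\tag{5}$$

At $d=B(x)$, inequality $(i,j)$ is an equality. All others are strict, by (5) and strict monotonicity. Raising $x_j$ slightly gives loads that violate only inequality $(i,j)$. ∎

In particular, $B(x)$ is a boundary point of $M$ for every such $x$.

### 3.2. The Polynomial Flow Equations

We renumber the nodes so that the root $i$ is node $0$. This changes $d$ by an integer linear map of determinant $\pm1$. Put $c=m-N$ and $D=m+N+1$. Over $\mathbb C$, consider the system

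$$Aq=d,\qquad a_eq_e^2=\ell_e(x)\ \text{ for all }e,\qquad x_0=s,\tag{6}$$

with the $D$ parameters $(a,d,s)$. The states are given by the real solutions with $a_e=\sigma_e\phi_e$ and $\sigma_eq_e\ge0$, where $\sigma\in\{\pm1\}^m$. We need three facts about this system.

*Elimination.* Fix a spanning tree, and let $z\in\mathbb C^c$ be the flows outside it. Then $q$ is linear in $(z,d)$. The tree equations give $x$ as a polynomial of degree at most two in $(z,d)$. There remain $c$ equations

$$P_1(z)=\dots=P_c(z)=0\tag{7}$$

of total degree at most two in $(z,d)$. Their quadratic parts in $z$ depend only on $a$, and do so linearly.

Call $a$ *regular* if all $a_e\neq0$ and the resultant of these quadratic parts is nonzero. The second condition says that (6) has only the zero solution for $d=0$, $s=0$. The resultant is a nonzero polynomial in $a$: if $a$ is $0$ on the tree and $\pm1$ elsewhere, the quadratic parts are $\pm z_k^2$. For regular $a$, system (7) has no solution at infinity. By Bézout's theorem it has $2^c$ solutions, counted with multiplicity.

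*The Jacobian.* Let $C$ be the $m\times N$ matrix of the forms $\ell_e$ without column $0$. For $g\in\mathbb C^m$ put $J=A\operatorname{diag}(g)C$. The Cauchy–Binet formula gives

$$\Delta(g):=(-1)^N\det J=\sum_{\mathcal T}\theta_{\mathcal T}\prod_{e\in\mathcal T}g_e,\tag{8}$$

where $\mathcal T$ runs over the spanning trees. The weight $\theta_{\mathcal T}>0$ has one factor for each $e\in\mathcal T$. This factor is $\alpha_e$ if the foot of $e$ is its end farther from the root, and $\beta_e$ otherwise. Indeed, the submatrices $A_{\mathcal T}$ and $C_{\mathcal T}$ are triangular when nodes and pipes are ordered away from the root.

By a Schur complement, the Jacobian determinant of (6) is

$$\pm\sum_{\mathcal T}\theta_{\mathcal T}\prod_{e\notin\mathcal T}2a_eq_e.\tag{9}$$

If all $a_eq_e\ne0$, we put $g_e:=1/(2a_eq_e)$. Then $q_e=2g_e\ell_e(x)$, and the solution is singular exactly if $\Delta(g)=0$.

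*Irreducibility.* Let $\psi_e(y)$ be non-constant, pairwise non-proportional affine functions, and let $a_e\ne0$. Then

$$\mathbb C[y,q]\big/\big(a_eq_e^2-\psi_e(y)\big)_e\quad\text{is an integral domain.}\tag{10}$$

This ring is free over $\mathbb C[y]$. After tensoring with $\mathbb C(y)$ it becomes a field, because no nonempty product of distinct $\psi_e$ is a square.

In the next two lemmas, $\mathbb F$ is any subfield of $\mathbb C$ containing $\mathbb F_0$. The parameters $(a,d,s)$ are algebraically independent over $\mathbb F$, and $K=\mathbb F(a,d,s)$.

**Lemma 5.** *Let $(q,x)$ solve (6), and let $L=K(q,x)$.*

- *(i) The family $(q,x)$ is algebraically independent over $\mathbb F$, and $L=\mathbb F(q,x)$. There are $2^c$ distinct solutions, all conjugate over $K$. Hence $[L:K]=2^c$.*
- *(ii) If $H=H_{0j}$, then $L=K(x_j)$.*

*Proof.* (i) The vector $a$ is regular, so $L$ is algebraic over $K$ and has transcendence degree $D$ over $\mathbb F$. It is also algebraic over $\mathbb F(a,x)$. Hence the $D$ numbers $(a,x)$ are independent, and no $\ell_e(x)$ or $q_e$ vanishes. From

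$$a_e=\ell_e(x)/q_e^2,\qquad d=Aq,\qquad s=x_0\tag{11}$$

we get $L=\mathbb F(q,x)=\mathbb F(g,x)$. Both generating families have $D$ members, so both are independent.

In particular $\Delta(g)\ne0$, so every solution is simple. For a second solution $(q',x')$, the isomorphism $\mathbb F(q,x)\to\mathbb F(q',x')$ that matches the generators fixes $K$, by (11).

(ii) Let $\partial$ be one of the derivations $\partial/\partial a_e$, $\partial/\partial d_v$ of $K$. It extends uniquely to $L$. Differentiating the minimal polynomial of $x_j$ shows $\partial x_j\in K(x_j)$. Differentiating (6) gives

$$J\,\partial(x_1,\dots,x_N)^T=\partial d+A\Big(\frac{q_e}{2a_e}\,\partial a_e\Big)_e.\tag{12}$$

If $\lambda^T$ denotes row $j$ of $J^{-1}$, then

$$\frac{\partial x_j}{\partial d_v}=\lambda_v,\qquad\frac{\partial x_j}{\partial a_e}=(A^T\lambda)_e\,\frac{q_e}{2a_e}.$$

Thus $q_e\in K(x_j)$, provided that $(A^T\lambda)_e\ne0$.

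This number is a rational function of the independent variables $g$, so it suffices to find one nonzero value. Take a spanning tree $\mathcal T$ that contains a path from $0$ to $j$ through $e$, and let $g$ be its indicator vector. Then $J=A_{\mathcal T}C_{\mathcal T}$, and $\lambda^TA_{\mathcal T}$ is row $j$ of $C_{\mathcal T}^{-1}$. This row expresses $x_j$ by the forms of the tree when $x_0=0$. Its entries along the path are nonzero.

So all flows lie in $K(x_j)$, and the tree equations give the same for $x$. ∎

**Lemma 6.** *If $H$ is a block, the Galois group of (6) over $K$ is the full symmetric group on the $2^c$ solutions.*

*Proof.* Let $c\ge1$. Let $U\subset\mathbb C^D$ be the set of parameters with regular $a$, let $X$ be the variety of solutions over $U$, and let $\pi:X\to U$ be the projection. It is proper, since there are no solutions at infinity. The singular solutions project onto a closed algebraic set $Z\subsetneq U$. Over $U\setminus Z$, the map $\pi$ is a covering with $2^c$ sheets.

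Its monodromy group is the Galois group over the rational function field $\mathbb C(a,d,s)$ [8], which is a subgroup of the group over $K$. We show that it contains a transitive subgroup generated by transpositions. Such a subgroup is the full symmetric group.

*Step 1: $\Delta$ is irreducible.* The polynomial $\Delta$ is homogeneous and has degree one in every $g_e$. The factors of a proper factorization would thus be homogeneous in complementary, nonempty sets of variables $E_1,E_2$. All spanning trees would then have equally many pipes in $E_1$.

Take $e\in E_1$, $e'\in E_2$ and a cycle through both. Delete $e'$ from the cycle and extend the rest to a spanning tree. Exchanging $e$ for $e'$ gives a spanning tree with fewer pipes in $E_1$, a contradiction.

*Step 2: good singular solutions.* On the part of $X$ where no flow vanishes, $(g,x)$ are coordinates. There the singular solutions form an open subset of the irreducible hypersurface $\Delta(g)=0$.

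Suppose that all $\partial\Delta/\partial g_e$ are nonzero at such a point. Then $J$ has corank one. Let $\lambda$ and $\xi$ span its left and right kernels. The adjugate of $J$ is a nonzero multiple of $\xi\lambda^T$, so Jacobi's formula gives

$$(A^T\lambda)_e\,(C\xi)_e\ne0\qquad\text{for all }e.\tag{13}$$

We call the point *good* if in addition

$$\sum_e\frac{g_e\,(A^T\lambda)_e\,(C\xi)_e^2}{\ell_e(x)}\ne0.\tag{14}$$

All other singular solutions lie in an algebraic set of dimension at most $D-2$. There are four cases.

- Some $\partial\Delta/\partial g_e$ vanishes. This is a nonzero polynomial of lower degree than $\Delta$, so by Step 1 it cuts out a proper subset of the hypersurface.
- Condition (14) fails. Its numerators depend only on $g$ and are nonzero by (13). The functions $1/\ell_e$ have distinct polar hyperplanes and so are linearly independent. For each $g$, the condition therefore fails only on a proper algebraic set of vectors $x$.
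- Two flows vanish. Then two non-proportional forms $\ell_e$ vanish, and $(a,x)$ determines the solution up to signs.
- Exactly one flow $q_e$ vanishes. Such solutions are determined by $a_e$, the products $a_{e'}q_{e'}$ for $e'\ne e$, and $x\in\ker\ell_e$. These are $D-1$ parameters. Expression (9) is a nonzero polynomial in them, because some spanning tree contains $e$.

Consequently there is an algebraic set $Z'\subset Z$ of dimension at most $D-2$ such that $Z\setminus Z'$ is smooth of dimension $D-1$ and all singular solutions over it are good.

*Step 3: a small loop around $Z\setminus Z'$ gives a transposition.* Near a good point, $(a,x)$ are coordinates, $q_e$ is a branch of $\sqrt{\ell_e(x)/a_e}$, and $\pi(a,x)=(a,Aq,x_0)$. The kernel of the differential is spanned by $\xi$, viewed as a direction in $(x_1,\dots,x_N)$. The second derivative of $q_e$ along $\xi$ is $-g_e(C\xi)_e^2/(2\ell_e(x))$. So (14) says that the second derivative of $\lambda^TAq$ along $\xi$ is nonzero. Hence $\pi$ is a fold, with the local form $(t_1,\dots,t_D)\mapsto(t_1^2,t_2,\dots,t_D)$.

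Over a point of $Z\setminus Z'$, the critical values of this fold coincide locally with $Z$. The tangent space of $Z$ is therefore the image of the differential. By the computation in (12), it is the kernel of a covector whose $d$-components are $\lambda$ and whose $a_e$-components are $(A^T\lambda)_eq_e/(2a_e)$.

The base point determines this covector up to a factor. By (13) it then determines every $q_e$, and hence $x$. So there is exactly one singular solution over the base point. A small loop exchanges the two sheets of its fold and fixes all others.

*Step 4: transitivity.* Fix a regular $a$ such that the slice $\{a\}\times\mathbb C^{N+1}$ is not contained in $Z$. The part of $X$ over the slice is irreducible by (10). It stays connected when $\pi^{-1}(Z)$ is removed, so loops in the slice act transitively on the sheets.

Each such loop bounds a disc in $U$. In general position the disc misses $Z'$, which has real codimension at least four, and meets $Z$ transversally in finitely many points. So the loop is a product of conjugates of the small loops from Step 3. Their transpositions generate a transitive group. ∎

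### 3.3. Closed Forms

*Proof of Theorem 3(b).* Every part of $H$ outside $H_{ij}$ is attached at a single node. Adding its total load to that node, we obtain a state of $H_{ij}$ with the same $x_j$.

Let $H_1,\dots,H_w$ be the blocks of $H_{ij}$ in order, where $H_\nu$ leads from $v_{\nu-1}$ to $v_\nu$, with $v_0=i$ and $v_w=j$. In the same way, the state restricts to a state of $H_\nu$ with the root value $x_{v_{\nu-1}}$ and with loads $d^{(\nu)}$ at the other nodes. The components of $d^{(1)},\dots,d^{(w)}$ are linearly independent integer linear forms in $d$. Indeed, they arise by a unitriangular transformation from load sums over disjoint node sets that avoid $i$.

Put $L_0=K$, and let $L_\nu$ be generated over $L_{\nu-1}$ by the values of $q$ and $x$ on $H_\nu$. Let $c_\nu$ be the cycle rank of $H_\nu$, so that $\sum_\nu c_\nu=c_{ij}$.

*Arbitrary data.* We claim $[L_\nu:L_{\nu-1}]\le2^{c_\nu}$. Write (6) for $H_\nu$ with signs that match the state, and add the equation $q_e=0$ for every pipe without flow. A solution $(\dot q,\dot x)$ of the linearized system satisfies $\dot q_e=g_e(C\dot x)_e$. Here $g_e=1/(2\phi_e|q_e|)$ if $q_e\ne0$. If $q_e=0$, both $\dot q_e$ and $(C\dot x)_e$ vanish, and we take $g_e=1$. Thus $J\dot x=0$. Since $\Delta(g)>0$, we get $\dot x=0$ and $\dot q=0$.

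In the variables $z$, the state is therefore a simple zero of $c_\nu$ of these equations. They have degree at most two and coefficients in $L_{\nu-1}$. So $z$ is algebraic over this field, and its conjugates are simple zeros too. Bézout's theorem proves the claim.

Extensions of degree two are obtained by square roots, and those of degree at most four are solvable by radicals. This proves the assertions for arbitrary data.

*Generic data.* The field $K$ is generated over $\mathbb F_0$ by an independent family that contains $s$, $\phi$ and all $d^{(\nu)}$. Apply Lemma 5 to $H_{ij}$, with the unused generators placed in $\mathbb F$. It gives $K(x_j)=L_w$ and $[L_w:K]=2^{c_{ij}}$.

Next apply Lemmas 5 and 6 to $H_1$, again with the unused generators in $\mathbb F$. The normal closure of $L_1/L_0$ has the group $S_{2^{c_1}}$. Replacing the data of $H_1$ by its values of $q$ and $x$ gives an independent generating family of $L_1$. This family contains $x_{v_1}$, so the argument can be repeated. Thus the normal closure of each $L_\nu/L_{\nu-1}$ has the group $S_{2^{c_\nu}}$.

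Each of these groups is a quotient of a subgroup of the Galois group of the minimal polynomial of $x_j$ over $K$. That group is trivial if $x_j\in K$, a $2$-group if $x_j$ is expressible by square roots, and solvable if $x_j$ is expressible by radicals. The group $S_{2^c}$ has these properties only for $c=0$, $c\le1$ and $c\le2$, respectively. ∎

### 3.4. Polynomial Descriptions

*Proof of the upper bound in Theorem 3(c).* It suffices to describe one inequality $T_{ij}(s,d)\le t$, and we may take $H=H_{ij}$.

If $k_{ij}\ge2$, delete all but one of the direct pipes. Move the flows they would carry at $x_i=s$, $x_j=t$ into the loads. This does not affect the inequality. Otherwise one of the two states would have $x_j>t$ and the other $x_j\le t$. The set where the first exceeds the second contains $j$ but not $i$. In the first state, its outflow is strictly larger on the retained pipes of the cut and weakly larger on the deleted ones. This is impossible, as in Lemma 2.

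We now have a network of cycle rank $c\le\delta_{ij}$ whose loads are affine in the original ones. The inequality holds exactly if, for some $\sigma$, system (7) has a real zero with

$$\sigma_eq_e\ge0\ \text{ for all }e,\qquad t-x_j\ge0.\tag{15}$$

Assume first that all vectors $(\sigma_e\phi_e)_e$ are regular, and fix $\sigma$. The quadratic parts of (7) form a regular sequence, so their quotient ring has the Hilbert series $(1+\tau)^c$. It has a monomial basis $\zeta_1,\dots,\zeta_{2^c}$ with $2\sum_\nu\deg\zeta_\nu=c\,2^c$.

By induction on the degree in $z$, every polynomial $W(z,d)$ is congruent modulo (7) to a sum $\sum_\nu W_\nu(d)\zeta_\nu$ of no larger total degree. For each $d$, the $\zeta_\nu$ thus form a basis of the $2^c$-dimensional algebra $\mathbb R[z]/(P_1,\dots,P_c)$. It also follows that the trace $\operatorname{Tr}(W)$ of multiplication by $W$ is a polynomial in $d$ of degree at most $\deg W$.

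Hermite's theorem [10, Chapter 4] states that the signature of the symmetric matrix

$$\big(\operatorname{Tr}(W\zeta_\nu\zeta_{\nu'})\big)_{\nu,\nu'}\tag{16}$$

is the sum of $\operatorname{sgn}W$ over the distinct real zeros of (7). By Descartes' rule, this signature is determined by the signs of the coefficients of the characteristic polynomial. These are signed sums of principal minors, so their degree in $d$ is at most $2^c(\deg W+c)$.

Let $W$ run through all products of at most $c+1$ of the functions $q_e$ and $t-x_j$, each with exponent one or two. Then $\deg W\le2c+4$, and the coefficients have degree at most $(3c+4)2^c$.

Every function on $\{-1,0,1\}$ is a linear combination of $1,y,y^2$. The signatures therefore determine the number of real zeros that satisfy any sign condition on at most $c+1$ of the functions.

These partial counts determine the counts of the full sign vectors. Suppose that two loads have equal partial counts but different full counts. The difference is supported on at most $2^{c+1}$ sign vectors. While two or more of them remain, choose a coordinate in which they differ, and keep those with the rarest occurring value. After at most $c+1$ steps exactly one is left. The partial counts for the chosen values then differ, a contradiction.

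Hence the signs of the coefficients decide (15), which gives the required description.

For arbitrary $\phi$, add $\varepsilon>0$ to the friction coefficients outside the spanning tree, and replace $t$ by $t+\eta$ with $\eta>0$. For each $\sigma$, the resultant is a nonzero polynomial in $\varepsilon$, since its leading coefficient is the resultant of the forms $\pm z_k^2$. The construction can be carried out over $\mathbb R(\varepsilon)$ and is valid for all small $\varepsilon$. Multiplying by squares of denominators, we obtain polynomials in $(d,\varepsilon,\eta)$ with the same degree bound in $d$.

Fix $d$. Take $\eta$ sufficiently small, and then $\varepsilon$ sufficiently small. By Lemma 2, the perturbed inequality holds exactly if the original one does. The sign of each polynomial is then that of its first nonzero coefficient, ordered by increasing powers of $\varepsilon$ and then of $\eta$. Two loads for which all these coefficients have the same signs thus agree on the original inequality. The coefficients are finitely many polynomials in $d$ of the required degree. ∎

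For the lower bound we compute the degree of the boundary of $M$.

**Lemma 7.** *Let $(\phi,s,t)$ be generic, and let $\mathbb F\subset\mathbb C$ be an algebraically closed field containing $\mathbb F_0(\phi,s,t)$. Let $x\in\mathbb R^{N+1}$ have $x_i=s$ and $x_j=t$, and let its other coordinates be algebraically independent over $\mathbb F$.*

*Then the polynomials over $\mathbb F$ that vanish at $d=B(x)$ are the multiples of one irreducible polynomial $R$ of degree $2^{\delta_{ij}}$. Its coefficients can be taken in the field $\mathbb F_1$ generated over $\mathbb F_0(\phi,s,t)$ by the flows in the direct pipes.*

*Proof.* By part (b), $x$ is algebraic over $\mathbb F(d)$. Conversely, $d$ is algebraic over $\mathbb F(x)$. So $\mathbb F(d)$ has transcendence degree $N-1$, and the ideal is generated by one irreducible polynomial. Substituting independent linear forms for the variables preserves irreducibility and degree. We may thus assume $H=H_{ij}$ and $i=0$.

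The $D$ numbers $(\phi,x)$ are generic and algebraic over $\mathbb F_0(\phi,d,s)$. Hence $(\phi,d,s)$ is generic. In particular, the vector $a$ of the state is regular, and Lemma 5(ii) gives $q\in\mathbb F(d)^m$.

Let $E'$ be the set of pipes that are not direct. On the affine space $x_i=s$, $x_j=t$, the forms $\ell_e$ with $e\in E'$ are non-constant. They are still pairwise non-proportional: a new proportionality could only involve pipes from one node to $i$ and to $j$, and would force $s/t\in\mathbb F_0$.

As $H$ is connected, these forms embed the affine space into $\mathbb C^{E'}$. The codimension is $m-k_{ij}-(N-1)=\delta_{ij}$. Substitute $a_eq_e^2$ into the affine equations of the image. By (10), the resulting $\delta_{ij}$ quadrics generate the prime ideal of a variety $Y$ of dimension $N-1$. The flow vector of our state is a generic point of $Y$ over $\mathbb F$.

The quadratic parts of the quadrics define a cone of dimension $N-1$, because squaring the coordinates is a finite map. So the homogenized quadrics have no component at infinity, and Bézout's theorem gives $\deg Y=2^{\delta_{ij}}$.

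Consider the affine map $q\mapsto Aq$ on $Y$, with the direct flows held at their constant values. It is birational onto its image, since $q\in\mathbb F(d)^m$. It has no base point at infinity. Such a point, extended by zero on the direct pipes, would be a nonzero solution of (6) for $d=0$, $s=0$, contrary to regularity.

A birational linear projection without base points preserves the degree. The image is the hypersurface $R=0$, so $\deg R=2^{\delta_{ij}}$. Both $Y$ and the map are defined over $\mathbb F_1$, and hence so is the image. ∎

*Proof of the lower bound in Theorem 3(c).* Take a description of $M$ by nonzero polynomials. Let $\mathbb F$ be a countable algebraically closed field containing their coefficients and all data. Choose $i,j$ with $\delta_{ij}=\delta$, and choose $x$ as in (5), with free coordinates that are independent over $\mathbb F$.

Since $B(x)$ is a boundary point of $M$, one of the polynomials vanishes there. By Lemma 7, its degree is at least $2^\delta$. ∎

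## 4. Consequences for Random Loads

We first decide when the endpoints needed for the spheric-radial decomposition have a closed form.

**Corollary 8.** *Let $(\phi,\underline x,\overline x,\mu,\omega)$ be generic. Let $r>0$ be a boundary point of the set (3), and let $(i,j)$ be a pair for which (4) is an equality at $\mu+r\omega$. Then $r$ is expressible by radicals over $\mathbb F_0(\phi,\underline x,\overline x,\mu,\omega)$ if and only if $\delta_{ij}\le2$.*

*Proof.* Let $\mathbb F$ be the algebraic closure of $\mathbb F_0(\phi,\underline x,\overline x)$, and put $d=\mu+r\omega$. The field $\mathbb F(d,\omega,r)$ contains $\mu$, so $\mathbb F(d)$ has transcendence degree at least $N-1$. Hence the state with $x_i=\underline x_i$ and $x_j=\overline x_j$ satisfies the assumptions of Lemma 7, and $R(\mu+r\omega)=0$.

This equation has degree $2^{\delta_{ij}}$ in $r$. Since $\mathbb F_1$ is obtained by square roots, radicals suffice if $\delta_{ij}\le2$.

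The intersection of an irreducible complex hypersurface with a generic line has the full symmetric Galois group. This is the uniform position lemma [12, Chapter III, §1], applied to a general plane section. For $\delta_{ij}\ge3$ this group is not solvable. ∎

Suppose that $H$ has no parallel pipes. Then $\delta\le2$ holds exactly if $H$ has at most one cycle. Indeed, with two independent cycles there is either a non-adjacent pair with $c_{ij}\ge2$ or a complete block of cycle rank at least three. In this sense, the one-cycle case treated in [2] is the limit for endpoint formulas by radicals.

The probability itself can be written down for every network without solving the flow equations. Let $\Lambda_i$ be the face $x_i=\underline x_i$ of the box $[\underline x,\overline x]$, and let $\Delta_i$ be the polynomial (8) for the root $i$.

**Theorem 9.** *The map $B$ is a homeomorphism from $\bigcup_i\Lambda_i$ onto $M$. If the random load $d$ has a density $\rho$ on $\mathbb R^N$, then*

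$$\mathbb P(d\in M)=\sum_{i=0}^N\int_{\Lambda_i}\rho(B(x))\,\Delta_i(g(x))\prod_{v\ne i}\mathrm dx_v,\qquad g_e(x)=\frac1{2\sqrt{\phi_e|\ell_e(x)|}}.$$

*Proof.* The proof of Theorem 3(a) shows that the map is onto. Two different states of one load within the box are strictly ordered, so the larger one touches no lower bound. The map is therefore injective, and it is a homeomorphism by compactness.

Off the hyperplanes $\ell_e=0$, the restriction of $B$ to $\Lambda_i$ is smooth. By (8), its Jacobian determinant has the absolute value $\Delta_i(g(x))>0$. These hyperplanes and the other faces meet $\Lambda_i$ in sets of dimension less than $N$. Their images are null sets, because $B$ is semialgebraic. The change of variables formula completes the proof. ∎

## 5. Examples

**Example 1.** Take the second example of [1], with pipes $0\to1$ and $2\to3$, a compressor $1\to2$, $\phi=1$ and $u=1$. The reduced network is a path with the bounds $[4,9]$, $[1,4]$, $[1,4]$ and the loads $d_1=b_1+b_2$, $d_2=b_3$. For $d\ge0$, system (4) reduces to

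$$T_{21}(1,d)=1+d_2^2\le4,\qquad T_{20}(1,d)=1+d_2^2+(d_1+d_2)^2\le9.$$

For $b_2=0$ this is the set (107) of [1].

**Example 2.** Add a pipe $0\to3$ with $\phi=1$, and put $u=2$. The compressor now lies on a cycle. Let $z$ be the flow in the pipe $2\to3$. If all pipe flows are nonnegative, the cycle equation is $2(d_1+z)^2+z^2-(d_2-z)^2=s$. For $d_1\ge0$ we obtain

$$z=\tfrac12\Big(\sqrt{4d_1d_2+3d_2^2+2s}-2d_1-d_2\Big),\qquad T_{02}(s,d)=s-(d_2-z)^2,$$

as long as $0\le z\le d_2$. For $d=(1,2)$ and $s=8$, this gives $z=1$ and $x=(8,4,7)$. In contrast to a tree, the flows depend on the pressure level.

**Example 3.** Consider passive networks with generic data. In the complete graph on four nodes, every $T_{ij}$ has degree $8$ and the Galois group $S_8$. So four nodes already exclude a formula by radicals.

In a chain of $w\ge2$ triangles, every $T_{ij}$ is expressible by square roots. Nevertheless $\delta=w+1$, and every polynomial description of $M$ has degree at least $2^{w+1}$.

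## 6. Conclusion

The characterization of [1] extends to meshed networks with several entries and with compressors on cycles. For generic data, the largest cycle rank of a block decides whether the inequalities have a closed form, while $\delta$ governs the degree of a polynomial description.

The bounds in Theorem 3(c) differ by the factor $3\delta+4$, and we do not know whether degree $2^\delta$ always suffices. We have not treated one-way constraints for compressors on cycles, or controls that are chosen after the load is known.

## References

[1] M. Gugat and M. Schuster, "Stationary gas networks with compressor control and random loads: optimization with probabilistic constraints," *Mathematical Problems in Engineering*, vol. 2018, Article ID 7984079, 2018.

[2] C. Gotzes, H. Heitsch, R. Henrion, and R. Schultz, "On the quantification of nomination feasibility in stationary gas networks with random load," *Mathematical Methods of Operations Research*, vol. 84, no. 2, pp. 427–457, 2016.

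[3] C. Gotzes, S. Nitsche, and R. Schultz, "Probability of feasible loads in passive gas networks with up to three cycles," preprint, TRR 154, 2017.

[4] M. Gugat, R. Schultz, and M. Schuster, "Convexity and starshapedness of feasible sets in stationary flow networks," *Networks and Heterogeneous Media*, vol. 15, no. 2, pp. 171–195, 2020.

[5] M. K. Singh and V. Kekatos, "Natural gas flow solvers using convex relaxation," *IEEE Transactions on Control of Network Systems*, vol. 7, no. 3, pp. 1283–1295, 2020.

[6] S. Misra, M. Vuffray, and A. Zlotnik, "Monotonicity properties of physical network flows and application to robust optimal allocation," *Proceedings of the IEEE*, vol. 108, no. 9, pp. 1558–1579, 2020.

[7] S. Srinivasan, N. Panda, and K. Sundar, "On the existence of steady-state solutions to the equations governing fluid flow in networks," arXiv:2309.04494, 2023.

[8] J. Harris, "Galois groups of enumerative problems," *Duke Mathematical Journal*, vol. 46, no. 4, pp. 685–724, 1979.

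[9] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[10] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, Springer, 2nd edition, 2006.

[11] J. C. Owen and S. C. Power, "Generic 3-connected planar constraint systems are not soluble by radicals," arXiv:math/0311037, 2003.

[12] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, vol. I, Springer, 1985.
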